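# How Much Interaction in the Censoring Mechanism Can Variable Screening Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Gehan-type rank screening allows covariate-dependent censoring, provided that a screened variable does not interact with the others in the censoring hazard. We determine the cost of allowing interactions of order $r$. We assume bounded hazards and $p$ binary covariates whose joint law is at most a constant multiple of the uniform law. The variables to be classified are balanced and independent of the rest, and their effects are monotone. No sparsity is imposed on the censoring. Let $\log p=n^{\xi}$ and let effects have size at least $n^{-\alpha/2}$, where $0<\alpha,\xi<1$. Relevant variables can be separated from irrelevant ones if $\alpha+\xi<1$ and $(r-1)\alpha<1$. No procedure can separate them if either inequality is reversed. Pairwise interactions therefore cost nothing in the exponents, whereas three-way interactions make $\alpha=1/2$ an exact limit. For $r\le3$ the same boundary holds when $p^{1/2}$ variables may be retained. The lower bounds use proportional hazards models with vanishing censoring proportion. The procedure attaining the boundary is not computationally efficient.

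**Key words:** Bounded polynomials; Heterogeneous censoring; Interaction; Minimax lower bound; Sure screening property; Variable screening.

## 1 Introduction

Sure independence screening (Fan & Lv, 2008) ranks covariates by their marginal association with a response. When the response is a censored survival time, the observed association also reflects the censoring mechanism. Screening theory for survival data therefore restricts how censoring may depend on the covariates (Gorst-Rasmussen & Scheike, 2013; Song et al., 2014).

Xu, Li & Ying (2020) showed that a Gehan-type utility tolerates covariate-dependent censoring. It retains effects of size $n^{-\alpha/2}$ when $\alpha<1/2$ and $\log p=o(n^{1-2\alpha})$. Their Condition 3 requires the cumulative censoring hazard to be additive in the screened variable and the remaining covariates. The same condition underlies the validity of log-rank tests in randomized trials (Kong & Slud, 1997; DiRienzo & Lagakos, 2001). Some restriction is to be expected, since unrestricted missingness in high dimensions precludes uniformly consistent inference (Robins & Ritov, 1997). We know of no minimax theory for the natural intermediate case, in which interactions are present but have bounded order.

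We treat this case for binary covariates and bounded hazards, under the conditions of Section 2. The task is to retain the variables that have a monotone effect on survival and to discard those that have no effect, even if they affect censoring. It is posed for variables that are independent of the others. With interactions of order $r\ge2$, the smallest effect that can be handled is

$$\rho_n=\left(\frac{\log p}{n}+n^{-1/(r-1)}\right)^{1/2},\tag{1.1}$$

up to a factor $n^{o(1)}$, when $\log p=n^\xi$ and $0<\xi<1$.

Additivity can thus be relaxed by exactly one order without changing the exponents. For $r\le2$ the attainable range is $\alpha+\xi<1$. The gain over $2\alpha+\xi<1$ is routine for $r=1$, but for $r=2$ every marginal utility fails. For $r=3$, no procedure can pass $\alpha=1/2$, even if it may retain $p^{1/2}$ variables. Our setting and that of Xu et al. are not nested. They allow continuous covariates and impose their conditions on every active variable, whereas we impose ours only on the variables being classified.

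The upper bound combines three existing ideas:

- balancing over a function class (Hirshberg & Wager, 2021);
- defensive forecasting (Vovk et al., 2005), here with the product weights of Cesa-Bianchi et al. (2007);
- approximation of bounded polynomials by functions of few variables (Dinur et al., 2007; Eskenazis et al., 2023).

The closest precedent for the lower bound is Kong & Valiant (2018), who showed that an unknown design covariance obstructs estimation of explained variance in Gaussian linear regression. Aronow & Lopatto (2026) use moment matching with an unknown design in nonparametric variance estimation. We borrow the idea of matching moments through the design. Our construction implements it for polynomial features on the discrete cube and for a censored response.

Section 2 gives the conditions and the screening statistic, and Section 3 its sure screening property. Section 4 contains the lower bounds, and Section 5 lists what remains open. Proofs are collected in the Appendix.

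## 2 Balanced Log-rank Screening

Let $Y$ and $C$ be survival and censoring times that are conditionally independent given $Z\in\{-1,1\}^p$. Such covariates arise, for example, from median splits. We observe $n\le p$ independent copies of $(X,\Delta,Z)$, where $X=\min(Y,C)$ and $\Delta=I(Y\le C)$. Write $S(t|z)=\mathrm{pr}(Y>t|Z=z)$. An index $k$ is *active* if $S$ depends on $z_k$. Fix a constant $K\ge8$ and an integer $r\ge1$.

**Condition B1.** For all $z$, $\mathrm{pr}(Z=z)\le K2^{-p}$. On $[0,1]$, the times $Y$ and $C$ have conditional hazards $\lambda(t|z)\le K$ and $\mu(t|z)\le K$.

An index $k$ is *regular* if it satisfies the next two conditions.

**Condition B2.** $Z_k$ is uniform on $\{-1,1\}$ and independent of the other covariates $Z_{-k}$.

**Condition B3.** For $t\in[0,1]$,
$$\int_0^t\mu(v|z)\,dv=b_k(t,z_{-k})+z_kP_k(t,z_{-k}),$$
where $b_k$ is arbitrary and $P_k(t,\cdot)$ is a polynomial of degree at most $r-1$.

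For $r=1$, Condition B3 is the additivity condition of Xu et al. For general $r$, it holds for all $k$ when censoring follows an additive hazards model with time-varying coefficients and interactions up to order $r$. All the coefficients may be nonzero.

A regular index $k$ is *monotone* if $S(t|z)$ is monotone in $z_k$, in the same direction for all $t\le1$ and all $z_{-k}$. Its effect is the difference in restricted mean survival time,
$$R_k=\big|E\{\min(Y,1)|Z_k=1\}-E\{\min(Y,1)|Z_k=-1\}\big|.$$
Monotonicity holds in any transformation model $H(Y)=\beta Z_k+h(Z_{-k})+\epsilon$. Let $\mathcal M_\alpha$ be the set of regular monotone indices with $R_k\ge n^{-\alpha/2}$, and let $\mathcal N$ be the set of regular inactive indices.

Marginal screening already fails for $r=2$.

**Example 2.1.** Let $Z$ be uniform, let $\mu(t|z)=2(1+z_1z_2)I(t\le1/2)$, and let
$$S(t|z)=1-(t-1/2)_+(3+z_1+z_2\tanh1)/5\qquad(t\le1),$$
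with unit hazard after time 1. The law of $C$ given $Z_2$ does not depend on $Z_2$, and $E(Z_1|C>1/2,Z_2)=-Z_2\tanh1$. Hence $(X,\Delta)$ is independent of $Z_2$. Yet index 2 is regular and monotone, with $R_2=(\tanh1)/20$.

Our statistic corrects for all admissible $P_k$ at once, using the following approximation result. Let $r\ge2$ and $q=r-1$; for $r=1$ we use the procedure for $r=2$. Norms of functions on the cube refer to the uniform measure.

**Proposition 1.** There is a constant $c=c(K,r)$ with the following property. For each integer $1\le d<n$ there is a finite set $\mathcal Q_d$ of functions $Q(t,x)$, of degree at most $q$ in $x\in\{-1,1\}^{p-1}$, with
$$\log|\mathcal Q_d|\le c(d\log p+d^q\log n),$$
such that every $P_k$ allowed by Conditions B1 and B3 satisfies $\sup_{t\le1}\|P_k(t,\cdot)-Q(t,\cdot)\|_2\le cd^{-1/2}$ for some $Q\in\mathcal Q_d$.

At accuracy $\varepsilon$, the coefficient of $\log p$ is of order $\varepsilon^{-2}$. Eskenazis et al. (2023) obtained order $\varepsilon^{-4}$ for polynomials not depending on time. The smaller order is needed for the first term of (1.1).

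Suppose $\rho_n\le1$, and let $\mathcal D=\{1,2,4,\ldots,d_*\}$ consist of the powers of two not exceeding $\rho_n^{-2}$. Write $[y]$ for $y$ clipped to $[-1,1]$. Put $M=(\log n)^q$ and $\mathcal Q_{1/2}=\{0\}$. For $d\in\mathcal D$ define
$$\mathcal G_d=\big\{\pm[d^{1/2}(\tanh Q-\tanh Q')/M]:Q\in\mathcal Q_d,\ Q'\in\mathcal Q_{d/2}\big\},$$
$$\eta_d=d^{1/2}\rho_n/(2+2K),\qquad \omega_d=1/(|\mathcal D||\mathcal G_d|).$$

Fix $k$, and write $x_i=Z_{i,-k}$ and $N_i(t)=\Delta_iI(X_i\le t)$. For $i=1,\ldots,n$ in turn, define
$$F_i=\sum_{d\in\mathcal D}\sum_{g\in\mathcal G_d}\omega_d\eta_d\prod_{j<i}\{1+\eta_de_j(g)\}\;g,\qquad \hat\lambda_i(t)=K\,I\{F_i(t,x_i)>0\},$$
and, for any bounded function $g$,
$$e_i(g)=\int_0^1(1-t)g(t,x_i)\{dN_i(t)-\hat\lambda_i(t)I(X_i\ge t)\,dt\}.$$

The forecast $\hat\lambda_i$ is not meant to estimate the hazard. It is chosen to keep $\sum_ie_i(g)$ small for every $g$ in every $\mathcal G_d$. The decreasing factor $1-t$ plays the role of the Gehan weight. The screening statistic and the selected set are
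$$\hat T_k=n^{-1}\sum_{i=1}^nZ_{ik}\,e_i(1),\qquad \hat{\mathcal M}_{\gamma_n}=\{k:|\hat T_k|\ge\gamma_n\},\qquad \gamma_n=\rho_n(\log n)^{r+2}.$$

## 3 Sure Screening Property

**Theorem 1.** Suppose that Condition B1 holds, $r\ge2$, $\rho_n\le1$ and $n\ge n_0(K,r)$. With probability at least $1-3/p$, the set $\hat{\mathcal M}_{\gamma_n}$ contains every regular monotone index with $R_k\ge4e^K\gamma_n$, and it contains no member of $\mathcal N$.

The survival hazard may be an arbitrary bounded function of all $p$ covariates. A regular variable that affects only censoring is discarded, however strong that effect is. The theorem makes no claim about irregular indices. If the covariates are independent and balanced, and $\mu(t|\cdot)$ has degree at most $r$, then every index is regular and every selected variable is active.

## 4 Lower Bounds in Proportional Hazards Models

The lower bounds hold even in a sparse class. For $0<\alpha<1$, let $\mathcal P_r(\alpha)$ consist of the laws satisfying Condition B1 for which at most $n^\alpha$ indices are active or irregular.

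**Theorem 2.** Suppose $(r-1)\alpha>1$, and fix $\nu\in(0,1]$. For large $n$ there are an index $k$ and priors $\Pi_+,\Pi_-$ on $\mathcal P_r(\alpha)$ with the following properties.

(i) Under $\Pi_+$, $k\in\mathcal M_\alpha$. Under $\Pi_-$, $k\in\mathcal N$.

(ii) The total variation distance between the two resulting laws of the observed sample tends to zero.

(iii) Under both priors, $Y$ follows a proportional hazards model, $\mu(t|\cdot)$ has degree at most $r$, the censoring probability is at most $2/\log n$ at every $z$, and $\mathrm{pr}(Z=z)\le(1+\nu)2^{-p}$.

If $(r-1)\alpha>2$, the same holds with $\nu=0$, that is, with exactly independent covariates.

A screening rule might try to evade Theorem 2 by also retaining the variables that affect censoring. The next result limits this possibility.

**Theorem 3.** Let $p=\lceil\exp(n^\xi)\rceil$ with $0<\xi<1$. Suppose that either

(a) $\alpha+\xi>1$, or

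(b) $(r-1)\alpha>1$ and $(r+1)\alpha+\xi>2$.

Then every possibly randomized rule with $|\hat{\mathcal M}|\le p^{1/2}$ satisfies
$$\inf_{\mathcal P_r(\alpha)}\mathrm{pr}(\mathcal M_\alpha\subset\hat{\mathcal M})\to0.$$

Say that a rule *separates* if $\mathcal M_\alpha\subset\hat{\mathcal M}$ and $\hat{\mathcal M}\cap\mathcal N=\emptyset$. Say that it *screens* if $\mathcal M_\alpha\subset\hat{\mathcal M}$ and $|\hat{\mathcal M}|\le p^{1/2}$. In each case the probability must tend to one uniformly over $\mathcal P_r(\alpha)$.

**Corollary 1.** Let $r\ge1$, $0<\alpha,\xi<1$ and $p=\lceil\exp(n^\xi)\rceil$. A separating rule exists if
$$\max\{\alpha+\xi,\ (r-1)\alpha\}<1,$$
and none exists if this maximum exceeds 1. The same statements hold for screening rules when $r\le3$, and when $r\ge4$ and $\xi\ge(r-3)/(r-1)$.

The exponent has a simple interpretation. A random polynomial of degree $q$ in $d$ variables, scaled to be bounded by one, typically takes values of size $d^{-1/2}$. It has about $d^q$ coefficients, which cannot be learned when $d^q\gg n$. An interaction of this form can therefore produce a bias of size about $n^{-1/(2q)}$.

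This does not yet give a lower bound. The bias is a single inner product, which a U-statistic can estimate under a known design even when the coefficients cannot be learned. The proof of Theorem 2 shows that slight dependence within a block of fewer than $n^\alpha$ covariates defeats every such correction.

## 5 Remarks

Corollary 1 determines the boundary for separation at every order of interaction. We have not determined the subpolynomial factors in (1.1), and three further questions remain.

First, for $r\ge4$ we do not know whether screening, as opposed to separation, is possible in the region where $\alpha+\xi<1$, $(r-1)\alpha>1$ and $(r+1)\alpha+\xi<2$.

Second, for exactly independent covariates we prove impossibility when $(r-1)\alpha>2$, which leaves a factor of two between our bounds. The examples also use an initial period with censoring but no failures. We make no claim about models whose failure hazard is bounded below from time zero.

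Third, the statistic $\hat T_k$ sums over very large finite classes. It establishes what is statistically attainable and is not proposed for routine use. Whether (1.1) can be attained in polynomial time is open.

## Appendix: Proofs

We write $a\lesssim b$ when $a\le cb$ for a constant $c$ depending only on the fixed parameters, and we take $n$ large throughout. Let $\partial_jQ$ be half the difference between the values of $Q$ at $x_j=1$ and $x_j=-1$. For a polynomial $Q$ of degree at most $q$ on the cube,
$$\|Q\|_v\le v^{q/2}\|Q\|_2\ \ (v\ge2),\qquad \|Q\|_2\le e^q\|Q\|_1,\qquad \sum_j\|\partial_jQ\|_1\le q^2\|Q\|_\infty.\tag{A1}$$
The first two inequalities follow from Theorems 9.21 and 9.22 of O'Donnell (2014). The third is Theorem 3.3 of Filmus et al. (2016).

*Proof of Proposition 1.* Write $P=P_k$. We have $P(0,\cdot)=0$ and $\|P(t,\cdot)-P(t',\cdot)\|_\infty\le K|t-t'|$. It therefore suffices to approximate $P$ at the times $i/n$ and to extend the approximation as a step function. Let
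$$\tau_j=\sum_{i=1}^n\big\|\partial_j\{P(i/n,\cdot)-P((i-1)/n,\cdot)\}\big\|_2.$$
By (A1), $\sum_j\tau_j\le e^qq^2K$. Relabel the variables so that $\tau_1\ge\tau_2\ge\cdots$. Then $\tau_j\lesssim1/j$.

Write $P=\sum_{j\ge0}P^{(j)}$, where $P^{(0)}$ is the constant term and $P^{(j)}$ collects the monomials whose largest index is $j$. These components lie in orthogonal subspaces. Along the time grid, the path of $P^{(j)}$ starts at zero and has $L_2$-length at most $\tau_j$, where $\tau_0=K$. Dropping the components with $j>d$ gives squared error at most $\sum_{j>d}\tau_j^2\lesssim1/d$.

For $j\le d$, record $P^{(j)}$ at time zero and at each grid time at which it is more than $1/d$ from its last recorded value. The total number of records is at most $\sum_{j\le d}(1+d\tau_j)\lesssim d$. A record has at most $d^{q-1}$ coefficients, each in $[-K,K]$. Rounding them to multiples of $n^{-q}$ moves the record by at most $1/d$. Replacing each $P^{(j)}$ by its latest rounded record therefore adds squared error at most $4(d+1)/d^2$.

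The approximation is specified by an ordered list of $d$ variables and by $O(d)$ records. Each record consists of a component index, a grid time and its rounded coefficients. The logarithm of the number of possibilities is $O(d\log p+d^q\log n)$. $\square$

*Proof of Theorem 1.* Fix a regular $k$ and write $P=P_k$. Then
$$\hat T_k=n^{-1}\sum_i\psi_i-n^{-1}\sum_ie_i(\tanh P),\qquad \psi_i=Z_{ik}e_i(1)+e_i(\tanh P).\tag{A2}$$
Let $\mathcal F_i$ be generated by the first $i$ observations.

*Step 1: the first sum.* For $s=\pm1$, let $G_s(t,x)$ and $S_s(t,x)$ be the survival functions of $C$ and $Y$ given $Z_k=s$ and $Z_{-k}=x$. Since $G_s=\exp(-b_k-sP)$,
$$(s+\tanh P)G_s=s\bar G,\qquad \bar G=2/(G_1^{-1}+G_{-1}^{-1}).$$
The function $\bar G$ is nonincreasing in $t$ and is at least $e^{-K}$ on $[0,1]$. Put $\delta=S_{-1}-S_1$, and let $\delta'$ be its time derivative. The forecast $\hat\lambda_i$ is determined by $\mathcal F_{i-1}$ and $x_i$, so Condition B2 gives
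$$E(\psi_i|\mathcal F_{i-1},x_i)=\frac12\int_0^1(1-t)\,\bar G\,(\delta'+\hat\lambda_i\delta)\,dt.$$

This vanishes if $k$ is inactive. Now suppose $\delta\ge0$. The term containing $\hat\lambda_i$ is nonnegative. The function $(1-t)(\bar G-e^{-K})$ is nonincreasing and vanishes at $t=1$, and $\delta$ vanishes at $t=0$. Integration by parts gives
$$\int_0^1(1-t)\bar G\delta'\,dt\ge e^{-K}\int_0^1(1-t)\delta'\,dt=e^{-K}\int_0^1\delta\,dt.$$
Hence $E(\psi_i|\mathcal F_{i-1})\ge e^{-K}R_k/2$. If $\delta\le0$, the same bound holds for $-\psi_i$.

Since $|\psi_i|\le2+2K$, Azuma's inequality shows that, with probability at least $1-p^{-2}$,
$$\Big|n^{-1}\sum_i\{\psi_i-E(\psi_i|\mathcal F_{i-1})\}\Big|\lesssim\rho_n.\tag{A3}$$

*Step 2: balance.* For $g\in\mathcal G_d$ we have $|\eta_de_i(g)|\le1/2$. The process
$$\Omega_i=\sum_{d\in\mathcal D}\sum_{g\in\mathcal G_d}\omega_d\prod_{j\le i}\{1+\eta_de_j(g)\}$$
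is therefore positive, with $\Omega_0=1$ and $\Omega_i-\Omega_{i-1}=e_i(F_i)$. Because $0\le\lambda\le K$, the choice of $\hat\lambda_i$ gives
$$E\{e_i(F_i)|\mathcal F_{i-1},Z_i\}=\int_0^1(1-t)F_i(t,x_i)\{\lambda(t|Z_i)-\hat\lambda_i(t)\}\,\mathrm{pr}(X_i\ge t|Z_i)\,dt\le0.$$
Thus $\Omega_n\le p^2$ with probability at least $1-p^{-2}$.

On this event, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ and Proposition 1 give
$$\eta_d\sum_ie_i(g)\le\log(p^2/\omega_d)+nd\rho_n^2\lesssim nd\rho_n^2\log n.$$
Here we used $\log p\le n\rho_n^2$ and $d^{q-1}\le\rho_n^{2-2q}\le n\rho_n^2$. Since $\mathcal G_d$ is symmetric,
$$\Big|n^{-1}\sum_ie_i(g)\Big|\lesssim d^{1/2}\rho_n\log n\qquad(d\in\mathcal D,\ g\in\mathcal G_d).\tag{A4}$$

*Step 3: the second sum.* Let $Q_d\in\mathcal Q_d$ approximate $P$ as in Proposition 1, and let $Q_{1/2}=0$. Put $g_d=[d^{1/2}(\tanh Q_d-\tanh Q_{d/2})/M]$, and define $h$ by
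$$\tanh P=\sum_{d\in\mathcal D}Md^{-1/2}g_d+h.$$
Each summand is bounded by 2, so $|h|\lesssim\log n$.

At every $t$, $\|Q_d-Q_{d/2}\|_2\lesssim d^{-1/2}$. Markov's inequality and (A1) with $v=\log n$ show that the clipping in $g_d$ acts with uniform probability at most $\{c(\log n)^{-q/2}\}^{\log n}\le n^{-2}$. Without clipping, the sum telescopes to $\tanh Q_{d_*}$. Therefore
$$\sup_t\|h(t,\cdot)\|_1\lesssim d_*^{-1/2}+n^{-2}\log n\lesssim\rho_n.$$

Now $|e_i(h)|\le\int_0^1|h(t,x_i)|\{dN_i(t)+K\,dt\}$. These upper bounds are independent and of size $O(\log n)$, and by Condition B1 they have mean $O(\rho_n)$. By Hoeffding's inequality their average is $O(\rho_n\log n)$ with probability at least $1-p^{-2}$. Together with (A4), this gives
$$\Big|n^{-1}\sum_ie_i(\tanh P)\Big|\lesssim M\rho_n(\log n)^2=\gamma_n/\log n.$$

Combining this with (A2) and (A3), we obtain $|\hat T_k|<\gamma_n$ for inactive $k$, and $|\hat T_k|\ge e^{-K}R_k/2-\gamma_n$ for monotone $k$. A union bound over the regular indices completes the proof. $\square$

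The lower bounds rest on the following construction. Choose $\kappa\in(1/q,\alpha)$, and set
$$d=\lceil n^\kappa\rceil,\qquad D=\binom dq,\qquad \varepsilon_n=\{n(\log n)^{q+2}/D\}^{1/2}.$$
Since $\varepsilon_n$ decays polynomially, we can fix an integer $L\ge2$ with $n^{1/2}\varepsilon_n^L\to0$. Fix distinct $a_1,\ldots,a_L>0$ with $\exp(2\sum_la_l)\le1+\nu$. By partial fractions there are constants $w_l$ such that
$$\sum_{l=1}^L\frac{w_l\,y}{1+a_ly}=1-\frac{(1-y)^L}{\prod_l(1+a_ly)}.\tag{A5}$$
At $y=1$ the right side equals 1 and has derivative 0, so the $w_l$ are not all equal.

For $x\in\{-1,1\}^d$, let $\Phi(x)\in\{-1,1\}^D$ list the products of $q$ distinct coordinates. For $u=(u_l,u_l')_{l\le L}$, with each component in $\mathbb R^D$, put $U_l=u_l^T\Phi$ and $U_l'=u_l'^T\Phi$. Define
$$V=\sum_lw_l(U_l+U_l'),\qquad W_\pm=\sum_l(U_l\pm U_l'),\qquad f_u=\exp\Big\{-\frac12\sum_la_l(U_l^2+U_l'^2)\Big\}.$$
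Let $\bar f_u$ be the uniform average of $f_u$.

Draw $u$ with density proportional to $\bar f_u^{\,n}$ relative to the law under which its $2L$ components are independent $N(0,I/D)$. Given $u$, draw $x_1,\ldots,x_n$ independently with density $f_u/\bar f_u$ relative to the uniform law. Let $A$ be the matrix with entries $\Phi(x_i)^T\Phi(x_j)/D$. Let $\mathbf V$ and $\mathbf W_\pm$ be the vectors of values of $V$ and $W_\pm$ at $x_1,\ldots,x_n$.

We use the following bound on Kullback–Leibler divergence. If $\Sigma_1,\Sigma_2\succeq\chi I$ with $\chi>0$, then
$$\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le\|\Sigma_1-\Sigma_2\|_F^2/(2\chi^2).\tag{A6}$$
Indeed, the divergences in the two directions sum to $\frac12\mathrm{tr}\{(\Sigma_1-\Sigma_2)\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}\}$.

**Lemma A1.** (i) With probability tending to one, $\max_xf_u(x)/\bar f_u\le1+\nu$ and $\max_x|W_\pm(x)|\le4Ld^{1/2}$.

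(ii) With probability tending to one, $\|A-I\|\le\varepsilon_n$ in operator norm.

(iii) Condition on any $x_1,\ldots,x_n$ satisfying the bound in (ii). Then $\mathbf V,\mathbf W_+,\mathbf W_-$ are jointly centred Gaussian, and their covariance matrices have bounded norm. The vectors $\mathbf W_\pm$ have a common covariance $B$, with $\|B-bI\|_F\lesssim n^{1/2}\varepsilon_n$ for a constant $b>0$. The vectors $\mathbf V$ and $\mathbf W_-$ are independent. The law of $(\mathbf V,\mathbf W_+)$ is within $o(1)$ in total variation, uniformly in the $x_i$, of the Gaussian law with the same two marginals and cross-covariance $2I$.

*Proof of Lemma A1.* The factor $\bar f_u^{\,n}$ cancels the normalizing constants in the joint density of $(u,x_1,\ldots,x_n)$. Let $\Psi$ be the matrix with rows $\Phi(x_i)^T$. Given the $x_i$, the $2L$ components of $u$ are therefore independent and centred Gaussian, and $u_l,u_l'$ have covariance
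$$(DI+a_l\Psi^T\Psi)^{-1}\preceq I/D.$$

For part (i), it follows that all components of $u$ have squared norm at most 2, with probability tending to one. Under the uniform law $E\Phi\Phi^T=I$, so Jensen's inequality then gives $\bar f_u\ge\exp(-2\sum_la_l)$. Since $f_u\le1$, the density bound follows. For each $x$, the variables $U_l(x)$ and $U_l'(x)$ are conditionally Gaussian with variance at most one. A union bound over the $2^d$ points bounds them all by $2d^{1/2}$, with probability tending to one.

For part (ii), condition on $u$ satisfying (i). The density of the $x_i$ is at most 2. By rejection sampling they can be realized as a subsample of $4n$ independent uniform points, except on an event of vanishing probability. Thus $A$ is a principal submatrix of the corresponding matrix $A^\circ$ for those points.

Theorem 5.62 of Vershynin (2012) concerns $N\le D$ independent isotropic vectors $\Phi_i\in\mathbb R^D$ of squared norm $D$. It states that their Gram matrix divided by $D$, here $A^\circ$, satisfies
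$$E\|A^\circ-I\|\lesssim(m\log N/D)^{1/2},\qquad m=D^{-1}E\max_i\sum_{j\ne i}(\Phi_i^T\Phi_j)^2.$$
For $i\ne j$, $D^{-1/2}\Phi_i^T\Phi_j$ is a polynomial of degree $q$ and unit $L_2$ norm in the coordinatewise product of the two points, which is uniform. By (A1) with $v=\log n$, we have $m\lesssim n(\log n)^q$. Hence $E\|A^\circ-I\|=o(\varepsilon_n)$, and Markov's inequality proves (ii).

For part (iii), the vectors $\Psi u_l$ and $\Psi u_l'$ have covariance $B_l=A(I+a_lA)^{-1}$, and $I/3\preceq B_l\preceq2I$. Thus $B=2\sum_lB_l$, and the bound on $B-bI$ holds with $b=2\sum_l(1+a_l)^{-1}$. Also $\mathrm{cov}(\mathbf V,\mathbf W_-)=0$, whereas (A5) gives
$$\mathrm{cov}(\mathbf V,\mathbf W_+)=2\sum_lw_lB_l=2I-2(I-A)^L\prod_l(I+a_lA)^{-1}.$$
The last term has Frobenius norm at most $2n^{1/2}\varepsilon_n^L=o(1)$.

The joint covariance of $(\mathbf V,\mathbf W_+)$ is $2\sum_l(w_l,1)^T(w_l,1)\otimes B_l$. Its eigenvalues are bounded away from zero, because the $w_l$ are not all equal. They remain so when the cross-covariance is replaced by $2I$. Now (A6) and Pinsker's inequality finish the proof. $\square$

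*Proof of Theorem 2.* Put
$$\sigma=1/\log n,\qquad\theta=\sigma^2d^{-1/2},\qquad\beta_+=2\sigma\theta,\qquad\beta_-=0.$$
Let $x=(z_1,\ldots,z_d)$ have density $f_u/\bar f_u$, and let the other covariates be independent and uniform. Fix any $k>d$. Define two models by
$$\lambda_\pm(t|z)=I(t>1/2)\exp\{[\sigma V(x)]+\beta_\pm z_k\},$$
$$\mu_\pm(t|z)=2I(t\le1/2)\{\sigma+\sigma[\theta z_kW_\pm(x)/\sigma]\}.$$

*Step 1: the models belong to the class.* Suppose $u$ satisfies Lemma A1(i). Then $|\theta W_\pm|\le4L\sigma^2\le\sigma$ everywhere. The clipping in $\mu_\pm$ never acts, so $\mu_\pm$ has degree at most $r$. Condition B1 and the rest of statement (iii) are immediate.

Every index above $d$ is regular, and all of them except possibly $k$ are inactive. Since $d+1\le n^\alpha$, both models lie in $\mathcal P_r(\alpha)$. In the minus model $k$ is inactive. In the plus model it is monotone, and
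$$R_k\gtrsim\beta_+=2\sigma^3d^{-1/2}\gg n^{-\alpha/2}.$$
Obtain $\Pi_\pm$ by conditioning $u$ on the event in Lemma A1(i). This conditioning changes the sample laws by $o(1)$, so we may ignore it when proving statement (ii).

*Step 2: removing the clipping.* The covariate matrix has the same law in both mixtures. Condition on it, assume $\|A-I\|\le\varepsilon_n$, and write $s_i=Z_{ik}$. The remaining data depend on $u$ only through $(\mathbf V,\mathbf W_\pm)$. By Lemma A1(iii), at a cost of $o(1)$ we may draw this pair from Gaussian laws $\mathbb G_\pm$ with common marginals and cross-covariances $2I$ and $0$, respectively. Denote the coordinates by $V_i$ and $W_i$, and put $\Gamma_i=\sigma+\theta s_iW_i$.

Let $T$ be the set of uncensored subjects. Let $\phi(t|v)=\exp\{v-(t-1/2)e^v\}$ for $t>1/2$. Consider the nonnegative function
$$\ell_\pm=\prod_{i\notin T}2(\Gamma_i)_+e^{-2X_i(\Gamma_i)_+}\ \prod_{i\in T}e^{-\Gamma_i}\phi(X_i|\sigma V_i+\beta_\pm s_i).$$
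It equals the conditional likelihood on the event
$$\max_i|\sigma V_i|\le1,\qquad\max_i|\theta W_i|\le\sigma/2.\tag{A7}$$
This event has probability $1-o(1)$, since the variances are bounded.

The total mass of $\ell_\pm$ over the sample space is $\exp\{\sum_i(-\Gamma_i)_+\}$, a convex function of $(W_i)$. Since $B\preceq4LI$, Jensen's inequality bounds its mean by the mean under independent $N(0,4L)$ coordinates. That mean is at most $\{1+O(e^{-c\sigma^2/\theta^2})\}^n=1+o(1)$ for some $c>0$.

Consequently the measure with density $E_{\mathbb G_\pm}\ell_\pm$ has mass at most $1+o(1)$. It shares with the sample law the part arising from (A7), which has mass $1-o(1)$. The two therefore differ by $o(1)$ in total variation.

*Step 3: exact cancellation.* We claim that
$$E_{\mathbb G_+}\ell_+=E_{\mathbb G_-}\ell_-\tag{A8}$$
at every sample point. Absorb the factor $\exp(-\theta\sum_{i\in T}s_iW_i)$ into the Gaussian law. The normalizing constant and the resulting shift of $(W_i)$ depend only on $B$, so they agree in the two models. Covariances are unchanged. For $i\in T$, the mean of $V_i$ becomes $-2\theta s_i$ under $\mathbb G_+$ and stays zero under $\mathbb G_-$. Since $\beta_+=2\sigma\theta$, the variable $\sigma V_i+\beta_\pm s_i$ now has mean zero in both models.

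The rest of the integrand is a common function of $(\sigma V_i+\beta_\pm s_i)_{i\in T}$ and $(W_i)_{i\notin T}$. These two vectors are uncorrelated in both models, because the cross-covariances are diagonal. They therefore have the same joint Gaussian law in both models. This proves (A8), and hence statement (ii).

*Step 4: independent covariates.* If $q\alpha>2$, choose $\kappa\in(2/q,\alpha)$, so that $n^{1/2}\varepsilon_n\to0$. In place of (A5), take $L=2$, $a_1=a_2=0$ and $(w_1,w_2)=(1,0)$. Then $f_u=1$ and $\mathrm{cov}(\mathbf V,\mathbf W_+)=2A$, which is within $2n^{1/2}\varepsilon_n$ of $2I$ in Frobenius norm. Lemma A1 and Steps 1–3 hold with $\nu=0$. $\square$

*Proof of Theorem 3.* Suppose that sample laws $\mathbb P_k$, indexed by at least $p/2$ values of $k$, satisfy $\mathrm{KL}(\mathbb P_k,\mathbb Q)=o(\log p)$ uniformly, for a common law $\mathbb Q$. We have $\sum_k\mathbb Q(k\in\hat{\mathcal M})\le p^{1/2}$. Thus all but $p^{3/4}$ indices satisfy $\mathbb Q(k\in\hat{\mathcal M})\le p^{-1/4}$. For these indices the data processing inequality gives
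$$\mathbb P_k(k\in\hat{\mathcal M})\le\frac{\mathrm{KL}(\mathbb P_k,\mathbb Q)+\log2}{(\log p)/4}=o(1).\tag{A9}$$
The average of $\mathbb P_k(k\in\hat{\mathcal M})$ over $k$ therefore tends to zero.

In case (a), take $Z$ uniform and no censoring. Under $\mathbb P_k$ let the hazard be $\exp(\beta z_k)$, where $\beta=cn^{-\alpha/2}$ and $c$ is large enough that $k\in\mathcal M_\alpha$. Under $\mathbb Q$ let the hazard be 1. The divergence is $O(n^{1-\alpha})=o(\log p)$, so (A9) applies.

In case (b), choose $\kappa\in(1/q,\alpha)$ with $(r+1)\kappa+\xi>2$, and use the models of Theorem 2. The error bounds there are the same for every $k>d$. It therefore suffices to show that the average over $k>d$ of $\mathrm{pr}(k\in\hat{\mathcal M})$ tends to zero under the minus mixtures.

Condition on $x_1,\ldots,x_n$ satisfying Lemma A1(ii). Let $g_i$ be independent standard normal variables, and put $\zeta_i=\Gamma_i+\sigma^2g_i$. Generate the censoring times instead from
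$$\mathrm{pr}(C_i>t|\zeta_i)=\exp\{-2t(\zeta_i)_+-2t^2\sigma^4\}\qquad(t\le1/2),$$
with no censoring afterwards. If the positive part is omitted, averaging over $g_i$ gives exactly $e^{-2t\Gamma_i}$. On (A7), the total variation error for subject $i$ is therefore at most a constant times
$$E\{e^{|\zeta_i|}I(\zeta_i<0)\,|\,\Gamma_i\}\lesssim e^{-c/\sigma^2}=o(1/n).$$
So the new sample law $\mathbb P_k$ is within $o(1)$ of the minus mixture.

Given all the covariates, $(\zeta_i)$ is Gaussian and independent of $\mathbf V$. Its coordinates have mean $\sigma$, and its covariance is
$$\sigma^4I+\theta^2\,\mathrm{diag}(s)\,B\,\mathrm{diag}(s).$$
Define $\mathbb Q$ by replacing this covariance with $(\sigma^4+\theta^2b)I$. This law does not depend on $k$. By (A6), Lemma A1(iii) and data processing,
$$\mathrm{KL}(\mathbb P_k,\mathbb Q)\lesssim\theta^4\sigma^{-8}n\varepsilon_n^2=n\varepsilon_n^2/d^2=n^{2-(r+1)\kappa+o(1)}=o(\log p).$$
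Apply (A9) and then average over $x_1,\ldots,x_n$. $\square$

*Proof of Corollary 1.* If the maximum is below 1, then $\gamma_n=o(n^{-\alpha/2})$, and Theorem 1 gives a separating rule. With probability tending to one, a separating rule selects at most $n^\alpha$ indices, so it also screens. A screening rule can be made to satisfy $|\hat{\mathcal M}|\le p^{1/2}$ always, by returning the empty set when this bound fails.

If $\alpha+\xi>1$, Theorem 3(a) therefore excludes both kinds of rule. If $(r-1)\alpha>1$, Theorem 2 excludes separation. This inequality cannot hold for $r\le2$. For $r\ge3$ and $\xi\ge(r-3)/(r-1)$, it implies $(r+1)\alpha+\xi>2$, so Theorem 3(b) excludes screening as well. $\square$
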